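# Faster Rates for Nonparametric Autoregression with Singular Design and IID Innovations

Claude

*Autonomous unpublished manuscript*

Lu (1999) obtained the rate $n^{-s/(2s+d)}$ for estimating a regression function of smoothness $s\le 1$ when the design measure has pointwise dimension $d$. We show that a power of $n$ can be gained in a stationary autoregression of order $p$ with $0<d<p$, when the innovations are iid with an unknown law of finite variance. The regression and scale functions are assumed bounded and Hölder of order $s\ge1$, with the scale bounded away from zero. Innovation laws with exactly one atom are excluded unless the variance is known to be constant. For any prescribed $\eta>0$, an estimator is constructed whose error at the current state is $O_p(n^{-s/d+\eta}+n^{-1/2})$. If $d<2s$, it can be tuned to be asymptotically normal at the rate $\sqrt n$, with no bias term. No mixing condition is needed, and the exponent $\min(s/d,1/2)$ cannot be improved in the minimax sense. For $s<1$, and for exogenous designs, the upper bounds hold under additional conditions on the error law. The estimator is defined by an exhaustive finite search.

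*AMS subject classifications:* 62G08; 62M10; 28A80.

*Key words and phrases:* pointwise dimension; fractal design; singular innovations; root-$n$ asymptotic normality; minimum distance estimation; nonlinear prediction.

## 1. INTRODUCTION

Let $(X_t,Y_t)$, $t=1,\dots,n$, be observations in $\mathbb R^p\times\mathbb R$ from the model

$$Y_t=m(X_t)+\sigma(X_t)\varepsilon_t, \tag{1.1}$$

where the errors have mean zero and the $X_t$ have a common law $\rho$, the design measure. Write $v(x)=\sigma^2(x)\operatorname{Var}\varepsilon_1$. The problem is to estimate $m$. The case of most interest here is the autoregression

$$x_t=m(X_t)+\sigma(X_t)\varepsilon_t,\qquad X_t=(x_{t-1},\dots,x_{t-p}), \tag{1.2}$$

in which $m(X_{n+1})$ is the best mean square forecast of the next observation.

Motivated by chaotic time series, Lu (1999) studied the Nadaraya–Watson estimator when $\rho$ has no density. He assumed that $m$ is Hölder of order $s\le1$ and that a ball of radius $h$ about the point of interest has probability asymptotic to $ch^d$. He proved asymptotic normality with the normalization $(nh^d)^{1/2}$ and a bias $O(h^s)$, both for independent data and for time series under a mixing condition. The resulting rate is $n^{-s/(2s+d)}$.

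Later work has widened the scope of this rate. Bickel and Li (2007) treated local polynomials on manifolds, and Kpotufe and Garg (2013) adapted to local smoothness and dimension. Schafgans and Zinde-Walsh (2026) proved asymptotic normality for general singular designs under strong mixing. Ziemann, Sandberg, and Matni (2022) matched the rates for independent data with a single trajectory. In these results, singularity helps at most by placing more observations in a small ball.

In (1.2) with iid innovations, singularity has a second consequence. The design is built from the innovations, so it can be fractal only if their law is irregular at small scales. A very small shift of such a law can be detected from very few observations. This suggests aligning the local distributions of the response with one another, instead of averaging the response locally. Only one constant, the mean of the common distribution, then has to be found by averaging, and nearly the whole sample is available for that purpose.

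We carry out this program for an unknown innovation law. Under the conditions of Theorem 2, which are those listed in the abstract when $s\ge1$, the exponent $s/(2s+d)$ is replaced by

$$\min\{s/d,\ 1/2\},$$

with an arbitrarily small loss in the first term. The new exponent is strictly larger for every $d>0$. When $d<2s$ we obtain

$$\sqrt n\,\{\hat m(X_{n+1})-m(X_{n+1})\}\big/v^{1/2}(X_{n+1})\ \xrightarrow{\text{dist}}\ N(0,1).$$

The rate $n^{-s/d}$ is the one associated with noise-free data (Farmer and Sidorowich, 1987; Kohler and Krzyżak, 2013).

The gain has a price. Lu allows martingale difference errors, a merely continuous variance, and local smoothness. We require iid errors and global smoothness of both $m$ and $\sigma$, and we use a different estimator. On the other hand, we need no exact power law for $\rho$ and, at the current state, no mixing condition.

It is known that irregular errors can speed up regression. The closest results are those of Hall and Van Keilegom (2009), Müller and Wefelmeyer (2010), and Jirak, Meister, and Reiß (2014), who exploit a sharp endpoint of the error distribution. The laws treated here need have no endpoint, atom, or density, and in (1.2) with $s\ge1$ their irregularity is deduced from the design. Estimating the error law to improve a local fit is the idea of Linton and Xiao (2007) and of Young, Shah, and Samworth (2026), where the gain is in the constant. Gibson and Lamb (2025) give a method for learning systems driven by finitely many maps. We know of no earlier result that derives a root-$n$ limit from the singularity of a design of positive dimension.

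Section 2 gives the setup and a lemma on irregular laws. Section 3 defines the estimator and treats model (1.1). Section 4 contains the result for (1.2) and a lower bound. Examples and remarks follow in Sections 5 and 6, and the proofs are in the Appendix.

## 2. THE SETUP

### 2.1. *Smoothness and Error Conditions*

Fix $s>0$ and $L\ge2$, and put $q=\lceil s\rceil-1$.

(A) The functions $m$ and $\sigma$ and their partial derivatives up to order $q$ are bounded by $L$ on $\mathbb R^p$. The derivatives of order $q$ are Hölder with exponent $s-q$ and constant $L$. Moreover $\sigma\ge1/L$.

(B) For some filtration $\{\mathscr F_t\}$, $X_t$ is $\mathscr F_{t-1}$-measurable, and $\varepsilon_t$ is $\mathscr F_t$-measurable and independent of $\mathscr F_{t-1}$. The $\varepsilon_t$ have a common unknown law $\nu$ with mean zero and finite positive variance.

When $v$ is known to be constant we take $\sigma\equiv1$ and speak of the *constant-variance case*.

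### 2.2. *The Design Measure*

Let $B(x,u)$ be the closed ball of radius $u$ about $x$. The *pointwise dimension* of a measure $\mu$ at $x$ is

$$\lim_{u\to0}\frac{\log\mu(B(x,u))}{\log u},$$

when the limit exists. The upper and lower pointwise dimensions are the corresponding upper and lower limits. For a given $d\ge0$, let $S$ be the set where the upper pointwise dimension of $\rho$ is at most $d$, and put $\pi=\rho(S)$.

(C) Every $X_t$ has law $\rho$. Either $\pi=1$, or $\pi>0$ and $\{X_t\}$ is stationary and ergodic.

*Remark 1.* Every probability measure on $\mathbb R^p$ has $\pi=1$ for $d=p$. The second alternative in (C) allows the dimension to vary with position, and yields the rate belonging to $d$ on the set $S$.

The next condition is used only for estimation at a fixed point.

(D) The sequence $\{X_t\}$ is stationary, and there are $C$ and $\vartheta<1$ such that
$$|\operatorname{Cov}\{g(X_1),g(X_{1+j})\}|\le C\vartheta^j(1+\operatorname{Lip}g)^2$$
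for all $j\ge1$ and all Lipschitz functions $g:\mathbb R^p\to[0,1]$.

### 2.3. *A Lemma on Rigid Laws*

Let $\mathcal G_r$ be the class of functions $g:\mathbb R\to[0,1]$ with Lipschitz constant at most $1/r$. For laws $P,Q$ on $\mathbb R$, write $Pg=\int g\,dP$ and

$$D_r(P,Q)=\sup_{g\in\mathcal G_r}(Pg-Qg).$$

This metric compares two laws at resolution $r$. It is bounded by the total variation distance.

All affine maps below are increasing, and $\varphi P$ denotes the image of $P$ under $\varphi$. Let $r\le r'$, let $\varphi$ be affine with slope $b$, and let $U,U'$ have laws $P,Q$. The definition gives

$$
\begin{gathered}
D_{r'}\le D_r\le (r'/r)D_{r'},\qquad D_r(\varphi P,\varphi Q)\le\max(1,b)\,D_r(P,Q),\\
D_r(P,Q)\le E\min(1,|U-U'|/r).
\end{gathered}\tag{2.1}
$$

For $\chi(y)=\alpha+\beta y$, measure the distance from the identity by $|\chi|=|\alpha|+|\beta-1|$, and set

$$\omega(r)=\inf\{D_r(\chi\nu,\nu):|\chi|\ge r\}.$$

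In the constant-variance case the infimum is taken over translations only. We call $\nu$ *rigid* if, for every $\eta>0$, we have $\omega(r)\ge r^\eta$ for all sufficiently small $r$.

(E) Either we are in the constant-variance case, or $\nu$ does not have exactly one atom.

**LEMMA 1.** *Let $\varepsilon_1,\dots,\varepsilon_l$ be iid with a law $\nu$ of finite positive variance, and assume* (E). *Let $W$ be independent of them, and let*
$$Z=\Phi(\varepsilon_1,\dots,\varepsilon_l;W)\in\mathbb R^l.$$
*Suppose that, for each $R$, the map $\Phi(\cdot\,;w)$ is bi-Lipschitz on $[-R,R]^l$ with constants not depending on $w$. If the law $\mu$ of $Z$ has a pointwise dimension smaller than $l$ on a set of positive $\mu$-measure, then $\nu$ is rigid.*

The proof is in Subsection A.1. It rests on the principle that approximate invariance under small translations forces full dimension over a range of scales. This principle is familiar in fractal geometry; see Hochman (2014).

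Taking $l=1$ and $Z=\varepsilon_1$ gives the following.

**COROLLARY 1.** *Under* (E), *a law $\nu$ of finite positive variance is rigid if it has a pointwise dimension smaller than one on a set of positive $\nu$-measure.*

*Remark 2.* Condition (E) cannot simply be dropped. If $\nu$ is a mixture of one atom and a normal law, a dilation by $1+r$ about the atom changes $\nu$ by only $O(r)$ in total variation.

## 3. REGRESSION WITH RIGID ERRORS

### 3.1. *The Estimator*

Choose constants $a$ and $\delta$ with

$$0<\delta\le\tfrac1{10},\qquad \delta<as\le\tfrac35,\qquad ad+\delta<1, \tag{3.1}$$

and set

$$h=n^{-a},\qquad k=\lceil n^\delta\rceil,\qquad r=n^{\delta-as}.$$

The exponent $as-\delta$ can be brought arbitrarily close to $\min(s/d,3/5)$. In particular, it can be made larger than $1/2$ when $d<2s$.

Partition $\mathbb R^p$ into half-open cubes of side $h$, called cells. For $x$ in the cell with lower corner $z$, let $f(x)$ be the vector of monomials of degree at most $q$ in $(x-z)/h$. A pair of coefficient vectors $\theta=(\theta_0,\theta_1)$ defines the affine maps

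$$\varphi_{\theta,x}(y)=\theta_0^{\top}f(x)+\theta_1^{\top}f(x)\,y.$$

Let $\Theta(b)$ be the set of pairs with entries in $n^{-1}\mathbb Z\cap[-b,b]$ and with $\theta_1^{\top}f\ge1/b$ throughout the cell. In the constant-variance case we require $\theta_1^{\top}f\equiv1$.

Let $\Lambda$ be the set of laws on $\{jn^{-7/10}:j\in\mathbb Z,\ |j|\le n^{3/4}\}$ whose probabilities are multiples of $1/n$. Its members serve as templates for the error law.

We use the minimum distance method of Yatracos (1985) in the following form. Fix a sequence that is dense in $\mathcal G_r$ for locally uniform convergence. Let $g[P,Q]$ be its first member with $Pg-Qg\ge D_r(P,Q)/2$. Suppose we are given a set $T$ of times and finitely many candidates $Q=(Q_t)_{t\in T}$, each assigning a law to every time in $T$. The *selected candidate* is the first, in a fixed order, to minimize

$$\Delta(Q)=\max_{Q',Q''}\Big|\sum_{t\in T}\{g_t(Y_t)-Q_tg_t\}\Big|,\qquad g_t=g[Q_t',Q_t''], \tag{3.2}$$

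where the maximum is over pairs of candidates.

Finally, let $n_0=\lceil n/\log n\rceil$, and draw $n_1$ uniformly from $\{n_0,\dots,2n_0-1\}$, independently of everything else.

*Step 1 (the template).* Let $T_1$ be the set of times $t\le n_1$ for which the cell of $X_t$ contains at least $k$ of $X_1,\dots,X_{n_1}$. A candidate consists of one $\lambda\in\Lambda$ and one $\theta_A\in\Theta(\log n)$ for each such cell $A$. It assigns the law $\varphi_{\theta_A,X_t}\lambda$ to a time $t\in T_1$ with $X_t\in A$. Let $\hat\lambda$ be the template of the selected candidate.

*Step 2 (local alignment).* Give each cell $k$ lists of times, initially empty. A list $\mathcal L$ *covers* a point $x$ of its cell if

$$f(x)^{\top}V_{\mathcal L}^{-1}f(x)\le1,\qquad V_{\mathcal L}=n^{-2}I+\sum_{i\in\mathcal L}f(X_i)f(X_i)^{\top}.$$

Process $t=n_1+1,\dots,n$ in order. If some list of the cell of $X_t$ fails to cover $X_t$, append $t$ to the first such list and call $t$ a *fitting time*. Otherwise call $t$ a *centering time*.

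At every stage, select $\hat\theta\in\Theta(\log^2n)$ for each cell by (3.2). Here $T$ is the set of fitting times of the cell so far, and the candidate $\theta$ assigns the law $\varphi_{\theta,X_i}\hat\lambda$ to $i\in T$. At a centering time $t$, use the current fit to form the residual
$$Z_t=\varphi_{\hat\theta,X_t}^{-1}(Y_t).$$

*Step 3 (centering).* Let $\bar Z$ and $s_Z^2$ be the empirical mean and variance of the residuals. Let $R_n$ be the set of points covered by all $k$ final lists of their cell. For $x\in R_n$, use the final fit to define

$$\hat m(x)=\varphi_{\hat\theta,x}(\bar Z),\qquad \hat v(x)=\{\hat\theta_1^{\top}f(x)\}^2s_Z^2 .$$

For $x\notin R_n$, use the values at the nearest of $X_{n_1+1},\dots,X_n$ that lies in $R_n$. Any quantity left undefined is set to zero.

*Remark 3.* For $s\le1$ we have $f\equiv1$. The fitting times are then the first $k$ visits to each cell after $n_1$, and $R_n$ is the union of the cells with at least $k$ such visits. The lists are needed only for $s>1$. They adapt two devices from bandit theory: the determinant argument, as in Abbasi-Yadkori, Pál, and Szepesvári (2011), and the disjoint subsequences of Russo and Van Roy (2013).

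### 3.2. *Theorem*

**THEOREM 1.** *Assume* (A)–(C) *and* (3.1), *and let $\nu$ be rigid.*

(a) *For some constant $C$,*
$$\sup_{x\in R_n}|\hat m(x)-m(x)|=O_p\{r(\log n)^C+n^{-1/2}\}.$$

(b) *If $\pi=1$ and $as-\delta>1/2$, then*
$$\sup_{x\in R_n}\left|\frac{\sqrt n\,\{\hat m(x)-m(x)\}}{v^{1/2}(x)}-G_n\right|=o_p(1),$$
*where $G_n=(n\operatorname{Var}\varepsilon_1)^{-1/2}\sum_{t=1}^n\varepsilon_t\xrightarrow{\text{dist}}N(0,1)$. The same holds with $\hat v$ in place of $v$.*

(c) *If $\{X_t\}$ is stationary, then $P(X_{n+1}\in S\setminus R_n)\to0$.*

(d) *If $s\le1$ and* (D) *holds, then* (a) *and* (b) *remain true with $R_n\cup\{x\}$ in place of $R_n$, for every fixed $x\in S$.*

The proof is in Subsections A.2 and A.3. Part (d) is the direct counterpart of Lu's pointwise theorems.

Kernel estimates at distinct points are asymptotically independent. In (b), by contrast, one normal variable governs the error over all of $R_n$. Hence, under the conditions of (b), $\hat m\pm1.96(\hat v/n)^{1/2}$ is a simultaneous confidence band on $R_n$ of asymptotic level 95%.

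## 4. TIME SERIES DATA

### 4.1. *Theorem*

For an autoregression, rigidity follows from the singularity of the design.

**THEOREM 2.** *Let $\{x_t\}$ be a strictly stationary solution of* (1.2) *satisfying* (A), (B), *and* (E). *If $s<1$, assume also that the pointwise dimension of $\nu$ exists $\nu$-almost everywhere. If $\rho$ has a pointwise dimension smaller than $p$ on a set of positive $\rho$-measure, then $\nu$ is rigid. Theorem 1 therefore applies for every $d$ satisfying* (C).

*In particular, suppose that $\rho$ has pointwise dimension $d\in(0,p)$ almost everywhere. For every $\eta>0$, the constants $a,\delta$ can be chosen, depending only on $s,d,\eta$, so that*

$$\hat m(X_{n+1})-m(X_{n+1})=O_p(n^{-s/d+\eta}+n^{-1/2}). \tag{4.1}$$

*If $d<2s$ and the constants in* (3.1) *satisfy $as-\delta>1/2$, then*

$$\sqrt n\,\{\hat m(X_{n+1})-m(X_{n+1})\}\big/\hat v^{1/2}(X_{n+1})\xrightarrow{\text{dist}}N(0,1), \tag{4.2}$$

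*and likewise with $v$ in place of $\hat v$.*

The proof is in Subsection A.4. Neither (4.1) nor (4.2) requires mixing or ergodicity.

### 4.2. *A Lower Bound*

**THEOREM 3.** *Let $s\ge1$, $L\ge2$, and $0<d<p$. There is $c>0$ such that the following holds for all large $n$. For every estimator $\tilde m$ computed from $x_{1-p},\dots,x_n$,*

$$P\{|\tilde m-m(X_{n+1})|\ge c\,n^{-\min(s/d,\,1/2)}\}\ge\tfrac14$$

*under some stationary ergodic autoregression satisfying* (A) *and* (B), *in which $\sigma\equiv1$, $\nu$ has no atoms, and $\rho$ has pointwise dimension $d$ throughout its support.*

The proof is in Subsection A.5. The models used there do not degenerate with $n$. The error law is a fixed Cantor law or a slight reweighting of it, and the design lies in at most $2^p$ translates of a fixed Cantor set.

## 5. EXAMPLES

**5.1. EXAMPLE 1** (A Cantor Autoregression). Let $x_t=x_{t-1}/3+\varepsilon_t$, where $\varepsilon_t=\pm1$ with equal probabilities. The stationary law is the Cantor measure on $[-3/2,3/2]$, with $d=\log2/\log3$. We modify $m$ outside this interval to make it bounded. The process is not strongly mixing (Andrews, 1984), but (D) holds because the recursion is a contraction.

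With $s=1$, the exponent $s/(2s+d)$ is about $0.38$. Theorem 1(d) gives $\sqrt n\{\hat m(x)-m(x)\}\to N(0,1)$ in distribution at every point of the Cantor set. The estimator uses neither the linearity of $m$ nor the form of $\nu$.

**5.2. EXAMPLE 2** (A Noisy Hénon System). Let $m(x_{t-1},x_{t-2})=1-1.4x_{t-1}^2+0.3x_{t-2}$. Let the noise be centered, and either nondegenerate with finitely many values or of Cantor type. Consider any bounded stationary solution satisfying (B).

After $m$ is modified outside a bounded set, (A) holds with $s=2$ and (C) holds with $d=2$. Corollary 1 and Theorem 1 then give (4.2), without knowledge of the dimension of the attractor. The uniform noise in Lu's simulation is not covered; under that noise the design has a density.

**5.3. EXAMPLE 3** (A Small Singular Component). In (1.1), let the design be iid with pointwise dimension $3$ almost everywhere, and let $s=1$. Let $\nu$ be a mixture of a centered normal law and a centered Cantor law, with any fixed positive weights. This law has no atom and no endpoint, and it is rigid by Corollary 1. At a fixed point of $S$, the exponent $1/5$ is replaced by any number below $1/3$.

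## 6. CONCLUDING REMARKS

Under the conditions of Theorem 2, a singular design removes the usual tradeoff between bias and variance. Up to an arbitrarily small power of $n$, what remains is the error of noise-free interpolation and the error of one sample mean.

The assumption that the errors have the same shape everywhere is important. A binary response has a two-point conditional law, but the information about $m$ lies in the weights of the two points, and alignment gains nothing.

Two practical questions are left open. Step 1 searches a set whose size is exponential in a power of $n$, and we do not know whether the same rates can be reached in polynomial time for all rigid laws. The tuning also requires $s$ and an upper bound on $d$, and we have not studied a data-based choice.

## APPENDIX: PROOFS

### A.1. *Proof of Lemma 1*

Fix $\eta\in(0,1/2)$. Let $\chi(y)=\alpha+\beta y$ have small size $u=|\chi|>0$, and put $J=\lfloor u^{-\eta}\rfloor$. Since $Ju\to0$, we may assume that $\beta^j\in[1/2,2]$ for $|j|\le J$. We first show that

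$$D_u(\chi\nu,\nu)\ge c_0u^\eta\qquad\text{for }u\le u_0, \tag{A.1}$$

where $c_0,u_0>0$ do not depend on $\chi$.

*A thin set.* There is a Borel set $F$ with $\mu(F)>0$ and the following property.

(P) For fixed $c',C'>0$, every $c'u$-separated set of diameter at most $C'Ju$, all of whose points are at distance less than $u$ from $F$, has $o(J^l)$ points. This holds uniformly as $u\to0$.

To construct $F$, choose a rational $\gamma_0<l$ such that the pointwise dimension exists and is at most $\gamma_0$ on a set of positive measure. Put $\zeta=\eta(l-\gamma_0)/4$. A countable decomposition of this set gives $\gamma\le\gamma_0$, $t_0>0$, and a set $F$ of positive measure such that

$$t^{\gamma+\zeta}\le\mu(B(z,t))\le t^{\gamma-\zeta}\qquad(z\in F,\ 0<t\le t_0).$$

Given a set as in (P), replace each of its points by a point of $F$ within distance $u$. Extract a maximal $u$-separated subset of the new points, say of size $N$. The original set has $O(N)$ points.

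The $N$ balls of radius $u/3$ about the extracted points are disjoint. They lie in a ball of radius $(C'+3)Ju$ centered in $F$. Comparing masses gives

$$N=O(J^{\gamma_0}u^{-2\zeta})=O(J^{(l+\gamma_0)/2})=o(J^l),$$

which proves (P).

If $\nu$ has at least two atoms, we instead take $l=1$ and $Z=\varepsilon_1$, and let $F$ consist of two atoms. Property (P) is then immediate.

*Removing the points that hardly move.* Let $\kappa(y)=\chi(y)-y$. For $R\ge1$ and $0<c\le1/4$, put

$$I_\chi=\{y:|y|\le R,\ |\kappa(y)|<2cu\}.$$

If $I_\chi$ is nonempty, then $u\le2cu+(R+1)|\beta-1|$, so $|\beta-1|\ge u/\{2(R+1)\}$. Hence $I_\chi$ has diameter at most $8c(R+1)$. For a translation it is empty.

We can choose $R$, then $c$, and then $p_0>0$, all independent of $\chi$, so that

$$P\{Z\in F,\ |\varepsilon_i|\le R\text{ and }\varepsilon_i\notin I_\chi\text{ for all }i\}\ge p_0. \tag{A.2}$$

For translations it suffices to take $R$ large. For atomless $\nu$, we also use the uniform continuity of its distribution function. In the two-atom case, we take $c$ so small that $I_\chi$ cannot contain both atoms. By (E), these cases are exhaustive.

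*A test function.* Let $[y]$ denote $y$ truncated to $[0,1]$. Define

$$w(y)=[R+1-|y|]\,\Big[\frac{|\kappa(y)|}{cu}-1\Big],\qquad g(e;W)=\Big[1-\frac{\operatorname{dist}(\Phi(e;W),F)}u\Big]\prod_{i=1}^lw(e_i).$$

The function $w$ has Lipschitz constant at most $1+1/c$ and vanishes outside $[-R-1,R+1]$. Thus $g$ is Lipschitz in each $e_i$ with constant $O(1/u)$.

For $j\in\{0,\dots,J-1\}^l$, write $\chi^je=(\chi^{j_1}e_1,\dots,\chi^{j_l}e_l)$, where powers denote iteration. Put $H(j)=Eg(\chi^j\varepsilon;W)$. By (A.2), $H(0)\ge p_0$.

Raising $j_i$ by one amounts to replacing the law of $\varepsilon_i$ by $\chi\nu$. Condition on $W$ and the other errors, and use $\beta^{j_i}\le2$ and (2.1). It follows that this changes $H$ by at most $C_1D_u(\chi\nu,\nu)$, for a constant $C_1$. Therefore

$$H(j)\ge p_0-C_1lJ\,D_u(\chi\nu,\nu)\qquad\text{for all }j. \tag{A.3}$$

Now fix $e$ and $W$, and suppose that $g(\chi^{j^*}e;W)>0$ for some $j^*$. Each coordinate $y$ of $\chi^{j^*}e$ then satisfies $cu\le|\kappa(y)|\le(R+1)u$. Since $\kappa(\chi y)=\beta\kappa(y)$, the successive increments of $e_i,\chi e_i,\dots,\chi^{J-1}e_i$ have one sign, and their sizes lie in $[cu/2,\,2(R+1)u]$.

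The points $\chi^je$ are therefore $cu/2$-separated and form a set of diameter $O(Ju)$. Those at which $g>0$ lie in $[-R-1,R+1]^l$, where $\Phi$ is bi-Lipschitz, and their images are at distance less than $u$ from $F$. By (P), there are $o(J^l)$ of them, uniformly in $e$ and $W$.

Hence the average of $H(j)$ over $j$ is at most $p_0/2$ for small $u$. Together with (A.3), this proves (A.1).

*Maps far from the identity.* Suppose that $D_1(\chi_i\nu,\nu)\to0$. Then $\chi_i\nu\to\nu$ weakly. Since $\nu$ is nondegenerate, the convergence of types theorem (Billingsley, 1995, Theorem 14.2) shows that the coefficients of $\chi_i$ converge to those of an increasing affine map preserving $\nu$. Comparing means and variances shows that this map is the identity.

Thus $D_1(\chi\nu,\nu)\ge c_1>0$ whenever $|\chi|\ge u_0$. By (2.1) and (A.1), $\omega(r)\ge\min(c_0r^\eta,c_1)$ for small $r$. Since $\eta$ is arbitrary, $\nu$ is rigid. ∎

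### A.2. *Two Auxiliary Lemmas*

Let $\psi_x(y)=m(x)+\sigma(x)y$. By (B), the conditional law of $Y_t$ given $\mathscr F_{t-1}$ is $P_t=\psi_{X_t}\nu$.

**LEMMA 2.** *Let $\Gamma$ be the right side of* (3.2) *with $P_t$ in place of $Q_t$. For the selected candidate $\hat Q$ and any candidate $Q^0$,*

$$\sum_{t\in T}D_r(\hat Q_t,P_t)\le5\sum_{t\in T}D_r(Q_t^0,P_t)+4\Gamma.$$

*Proof.* We have $\Delta(\hat Q)\le\Delta(Q^0)\le\Gamma+\sum_tD_r(Q^0_t,P_t)$. Using the pair $(\hat Q,Q^0)$ in (3.2) gives
$$\tfrac12\sum_tD_r(\hat Q_t,Q_t^0)\le\Delta(\hat Q)+\Delta(Q^0).$$
The triangle inequality completes the proof. ∎

**LEMMA 3.** *Assume* (C) *and* (3.1). *Let $N$ be the number of centering times.*

(i) *Each list has at most $C\log n$ members. Hence each cell has at most $K=Ck\log n$ fitting times.*

(ii) *$|T_1|\ge\{\pi-o_p(1)\}n_1$ and $N\ge\{\pi-o_p(1)\}n$.*

(iii) *If $\{X_t\}$ is stationary, then $P(X_{n+1}\in S\setminus R_n)\to0$.*

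*Proof.* Let $p^*$ be the length of the vector $f$. Appending a time to $\mathcal L$ multiplies $\det V_{\mathcal L}$ by $1+f^{\top}V_{\mathcal L}^{-1}f>2$. The determinant starts at $n^{-2p^*}$ and never exceeds $(1+np^*)^{p^*}$. This proves (i).

Choose $d'>d$ with $ad'+\delta<1$, and let $S_n=\{x:\rho(B(x,h))\ge h^{d'}\}$. Every point of $S$ belongs to $S_n$ for large $n$, so $\rho(S\setminus S_n)\to0$.

A subset of $S_n$ with mutual distances exceeding $2h$ has at most $h^{-d'}$ points. Taking a maximal such subset shows that $S_n$ lies in a union $U_n$ of $M\le5^ph^{-d'}$ cells. Note that $KM=o(n_0)$.

In each of the blocks $t\le n_1$ and $n_1<t\le n$, the fraction of times with $X_t\in U_n$ is at least $\pi-o_p(1)$. This follows from Markov's inequality and, if $\pi<1$, the mean ergodic theorem. In the first block, at most $kM$ of these times are outside $T_1$. In the second, at most $KM$ are fitting times. This proves (ii).

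For (iii), observe that the lists depend only on the design points. Run the list procedure on $X_1,\dots,X_n$, with the same $n,h,k$. By stationarity, $P(X_{n+1}\in U_n\setminus R_n\mid n_1=j)$ is the probability that $n+1-j$ is a fitting time of this run and that $X_{n+1-j}\in U_n$. By (i), these probabilities sum over $j$ to at most $KM$. Hence

$$P(X_{n+1}\in S\setminus R_n)\le\rho(S\setminus U_n)+KM/n_0\to0.\qquad∎$$

### A.3. *Proof of Theorem 1*

Part (c) is Lemma 3(iii). In the rest of the proof, martingale arguments are conditional on $n_1$.

We write $b_n\lesssim b_n'$ if $b_n\le C(\log n)^Cb_n'$ for large $n$, with a nonrandom constant $C$ that does not depend on the cell, the point, or the stage. By (3.1),

$$r\ge n^{-3/5},\qquad n^{-1}\le h^s\le 2r/k,\qquad k\le2n^{1/10}.$$

Let $m_A,\sigma_A$ be the Taylor polynomials of degree $q$ of $m,\sigma$ at the lower corner of the cell $A$. They approximate $m,\sigma$ on $A$ within $O(h^s)$, and their coefficients in the basis $f$ are bounded.

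**1. The template is close to an affine image of $\nu$.** Move the mass of $\nu$ to the nearest points of the grid defining $\Lambda$. Round the probabilities down to multiples of $1/n$, and put the remainder at zero. By (2.1) and Chebyshev's inequality, the resulting $\lambda^0\in\Lambda$ satisfies

$$D_r(\lambda^0,\nu)\le n^{-7/10}/r+P(|\varepsilon_1|>n^{1/20}/2)+3n^{-1/4}=O(1/k).$$

For large $n$, the rounded coefficients of $(m_A,\sigma_A)$ belong to $\Theta(\log n)$. Together with $\lambda^0$, they give a candidate $Q^0$ in Step 1 with $D_r(Q_t^0,P_t)=O(1/k)$ for all $t\in T_1$.

To bound $\Gamma$, label the cells $1,2,\dots$ in order of first visit. The label of $X_t$ is $\mathscr F_{t-1}$-measurable and is at most $n$. Fix a set of at most $n/k$ labels and two candidates indexed by these labels. The sum of $g_t(Y_t)-P_tg_t$ over the times $t\le n_1$ carrying these labels is a martingale sum with increments bounded by one. By the Azuma–Hoeffding inequality, its absolute value exceeds $y$ with probability at most $2e^{-y^2/(2n)}$.

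We have $\log|\Lambda|=O(n^{3/4}\log n)$ and $\log|\Theta(\log^2n)|=O(\log n)$. The number of choices of labels and candidates is therefore at most $\exp\{C(n/k)\log n\}$. A union bound gives $\Gamma\lesssim nk^{-1/2}$ with probability at least $1-1/n$.

By Lemmas 2 and 3(ii), with probability tending to one there is $t_0\in T_1$ with $D_r(\hat Q_{t_0},P_{t_0})\lesssim k^{-1/2}$. Let $\varphi$ be the selected affine map at $t_0$, so that $\hat Q_{t_0}=\varphi\hat\lambda$. Define $\xi=\psi_{X_{t_0}}^{-1}\circ\varphi$, and write $\xi(y)=\xi_0+\xi_1y$. Then

$$D_r(\xi\hat\lambda,\nu)\lesssim k^{-1/2},\qquad|\xi_0|\le C\log n,\qquad\frac1{L\log n}\le\xi_1\le C\log n. \tag{A.4}$$

The map $\xi$ is used only in the analysis.

**2. The local fits are accurate on average.** For a cell $A$, let $\theta^0$ consist of the rounded coefficients of $(m_A+\xi_0\sigma_A,\ \xi_1\sigma_A)$. By (A.4), $\theta^0\in\Theta(\log^2n)$ for large $n$. For $x\in A$, the intercept and slope of $\varphi_{\theta^0,x}\circ\xi^{-1}$ differ from those of $\psi_x$ by $\lesssim h^s$. Hence (2.1) and (A.4) give

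$$D_r(\varphi_{\theta^0,x}\hat\lambda,\psi_x\nu)\lesssim k^{-1/2}+h^s/r\lesssim k^{-1/2}.$$

Fix a label and two members of $\Theta(\log^2n)$. The template is $\mathscr F_{n_1}$-measurable, and the event that $i$ is a fitting time with this label belongs to $\mathscr F_{i-1}$. The partial sums $M_t$ of $g_i(Y_i)-P_ig_i$ over these times therefore form a martingale.

Let $N_t\le K$ be the number of terms in $M_t$. For every real $b$, the process $\exp(bM_t-b^2N_t/2)$ is a supermartingale. The maximal inequality gives

$$P\{\max_t|M_t|>y\}\le2e^{-y^2/(2K)}.$$

There are only polynomially many labels and pairs. Thus, with probability at least $1-1/n$, we have $\Gamma\lesssim k^{1/2}$ in every cell and at every stage of Step 2. From now on we work on the intersection of this event with the event on which (A.4) holds.

Fix a cell $A$ and a stage, with fitting times $T$ and fit $\hat\theta$. Lemma 2 gives

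$$\sum_{i\in T}D_r(\varphi_{\hat\theta,X_i}\hat\lambda,P_i)\lesssim Kk^{-1/2}+k^{1/2}\lesssim k^{1/2}.$$

Define the misalignment

$$\chi_x=\psi_x^{-1}\circ\varphi_{\hat\theta,x}\circ\xi^{-1}.$$

Its slope is $\lesssim1$. In the constant-variance case, all these maps are translations. By (2.1) and (A.4),

$$
\begin{aligned}
D_r(\chi_x\nu,\nu)&\le D_r(\chi_x\nu,\chi_x\xi\hat\lambda)+D_r(\chi_x\xi\hat\lambda,\nu)\\
&\lesssim k^{-1/2}+D_r(\varphi_{\hat\theta,x}\hat\lambda,\psi_x\nu).
\end{aligned}
$$

Summing over $T$, we obtain

$$\sum_{i\in T}D_r(\chi_{X_i}\nu,\nu)\lesssim k^{1/2}. \tag{A.5}$$

**3. The fits are accurate at every covered point.** Rigidity gives $\omega(r)\ge r^{\delta/4}\ge k^{-1/4}$ for large $n$. By (A.5), the number of $i\in T$ with $|\chi_{X_i}|\ge r$ is $\lesssim k^{3/4}$, which is less than $k$ for large $n$. The $k$ lists are disjoint. So one of them, say $\mathcal L$, contains only times with $|\chi_{X_i}|<r$.

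Write $\varphi_{\hat\theta,x}(\xi^{-1}y)=m^*(x)+\sigma^*(x)y$. Then $m^*$ and $\sigma^*$ are polynomials whose coefficients in the basis $f$ are $\lesssim1$, and

$$\sigma(x)\,|\chi_x|=|m^*(x)-m(x)|+|\sigma^*(x)-\sigma(x)|.$$

Let $w^{\top}f$ be either $m^*-m_A$ or $\sigma^*-\sigma_A$. Then $\|w\|\lesssim1$, and $|w^{\top}f(X_i)|\lesssim r$ for $i\in\mathcal L$. If $\mathcal L$ covers $x$, the Cauchy–Schwarz inequality and Lemma 3(i) give

$$\{w^{\top}f(x)\}^2\le w^{\top}V_{\mathcal L}w=n^{-2}\|w\|^2+\sum_{i\in\mathcal L}\{w^{\top}f(X_i)\}^2\lesssim r^2.$$

Consequently, at every stage,

$$|\chi_x|\lesssim r\quad\text{for every }x\text{ covered by all the lists of its cell.} \tag{A.6}$$

**4. Proof of (a).** At a centering time $t$, we have $\xi(Z_t)=\chi_{X_t}^{-1}(\varepsilon_t)$, where $\chi$ refers to the fit current at that time. By (A.6),

$$|\xi(Z_t)-\varepsilon_t|\lesssim r(1+|\varepsilon_t|). \tag{A.7}$$

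Let $I_t$ indicate that $t$ is a centering time, and put $\bar\varepsilon=N^{-1}\sum_tI_t\varepsilon_t$. Since $I_t$ is $\mathscr F_{t-1}$-measurable,
$$E\Big(\sum_tI_t\varepsilon_t\Big)^2\le n\operatorname{Var}\varepsilon_1.$$
Lemma 3(ii) now gives $\bar\varepsilon=O_p(n^{-1/2})$. It also gives $N^{-1}\sum_tI_t|\varepsilon_t|=O_p(1)$.

Since $\xi$ is affine, averaging (A.7) yields $\xi(\bar Z)=\bar\varepsilon+O_p\{r(\log n)^C\}$. For $x\in R_n$,

$$\hat m(x)=m(x)+\sigma(x)\,\chi_x(\xi(\bar Z)).$$

Applying (A.6) at the final stage, we conclude that

$$\sup_{x\in R_n}|\hat m(x)-m(x)-\sigma(x)\bar\varepsilon|=O_p\{r(\log n)^C\}. \tag{A.8}$$

This proves (a).

**5. Proof of (b).** If $\pi=1$, then $N/n\to1$ in probability and in mean. Hence

$$E\Big\{\sum_{t=1}^n(1-I_t)\varepsilon_t\Big\}^2=E\sum_{t=1}^n(1-I_t)\varepsilon_t^2=(n-EN)\operatorname{Var}\varepsilon_1=o(n). \tag{A.9}$$

It follows that $\sqrt n\,\bar\varepsilon=n^{-1/2}\sum_t\varepsilon_t+o_p(1)$. When $as-\delta>1/2$, the right side of (A.8) is $o_p(n^{-1/2})$. This proves (b) with $v$.

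By (A.9) and the law of large numbers, the empirical variance of the $\varepsilon_t$ over the centering times tends in probability to $\operatorname{Var}\varepsilon_1$. By (A.7), so does the empirical variance $\xi_1^2s_Z^2$ of the $\xi(Z_t)$. By (A.6), the slope of $\varphi_{\hat\theta,x}$ is $\sigma(x)\xi_1\{1+o(1)\}$, uniformly on $R_n$. Thus $\sup_{R_n}|\hat v/v-1|=o_p(1)$, which completes (b).

**6. Proof of (d).** Let $g:\mathbb R^p\to[0,1]$ equal one on $B(x,h/2)$, vanish outside $B(x,h)$, and have Lipschitz constant $2/h$. With $d'$ as in Lemma 3, we have $\mu_n=Eg(X_1)\ge(h/2)^{d'}$ for large $n$. Hence $n\mu_n/(k\log n)\to\infty$.

By (D), the covariance at lag $j$ is at most $\min(\mu_n,Ch^{-2}\vartheta^j)$ in absolute value. The variance of $\sum_{n_1<t\le n}g(X_t)$ is therefore $O(n\mu_n\log n)$. By Chebyshev's inequality, with probability tending to one, $B(x,h)$ receives at least $3^pk$ visits after time $n_1$.

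This ball meets at most $3^p$ cells, so one of them contains $k$ of these visits. By Remark 3, that cell is contained in $R_n$. Thus $\hat m(x)$ and $\hat v(x)$ are the values at a point of $R_n$ within distance $h$ of $x$. Over this distance, $m$ and $\sigma$ change by $O(h^s)$. Hence (A.8), and the consistency of $\hat v$ in (b), extend to $x$. ∎

### A.4. *Proof of Theorem 2*

*The case $s\ge1$.* Here $m$ and $\sigma$ are Lipschitz. Iterating (1.2) gives

$$X_{p+1}=(x_p,\dots,x_1)=\Phi(\varepsilon_1,\dots,\varepsilon_p;X_1).$$

By (B), $X_1$ is independent of these errors. Consider two error vectors $e,e'\in[-R,R]^p$ and a common initial state. The corresponding trajectories satisfy

$$\big|(x_j-x_j')-\sigma(X_j)(e_j-e_j')\big|\le C_R\sum_{1\le i<j}|x_i-x_i'|,\qquad 1\le j\le p,$$

where $C_R$ does not depend on the initial state.

Since $\sigma\le L$, induction on $j$ bounds $\|X_{p+1}-X'_{p+1}\|$ by a multiple of $\|e-e'\|$. Since $\sigma\ge1/L$, the same inequality gives the reverse bound. Lemma 1 with $l=p$ and $\mu=\rho$ shows that $\nu$ is rigid.

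*The case $s<1$.* By Corollary 1, it suffices to rule out that $\nu$ has pointwise dimension at least one almost everywhere. Suppose that it does, and fix $\eta\in(0,1)$. The sets

$$F_i=\{y:\nu(B(y,u))\le u^{1-\eta}\text{ for all }u\le1/i\}$$

then satisfy $\nu(F_i)\to1$. Define $\rho_i(A)=P(X_{p+1}\in A,\ \varepsilon_1,\dots,\varepsilon_p\in F_i)$, so that $\rho_i\le\rho$.

Given $\mathscr F_{j-1}$, confining $x_j$ to an interval of length $2u$ confines $\varepsilon_j$ to an interval of length at most $2Lu$. Successive conditioning gives $\rho_i(B(z,u))\le(2Lu)^{p(1-\eta)}$ for all $z$ and all small $u$.

By the differentiation theorem for Radon measures (Mattila, 1995, Chap. 2), the ratio $\rho_i(B(z,u))/\rho(B(z,u))$ tends to $d\rho_i/d\rho(z)$ for $\rho$-almost every $z$. This limit is positive on a set of $\rho$-measure at least $\nu(F_i)^p$. On that set, the lower pointwise dimension of $\rho$ is at least $p(1-\eta)$. Letting $i\to\infty$ and then $\eta\to0$ contradicts the assumption on $\rho$.

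Finally, if $\rho$ has pointwise dimension $d$ almost everywhere, then $\pi=1$. Statements (4.1) and (4.2) follow from Theorem 1(a)–(c) and the observation after (3.1). ∎

### A.5. *Proof of Theorem 3*

Put $\gamma=d/p$. Let $\nu$ be the symmetric Cantor law on $[-1,1]$ with two pieces of contraction ratio $2^{-1/\gamma}$. At every point of its support, $\nu(B(y,u))$ lies between constant multiples of $u^\gamma$ for $u\le1$.

*The bound $n^{-s/d}$.* Let $j$ be the least integer with $2^{jp}\ge2(n+p)$. Put $b=2^{-j/\gamma}$, which is of order $n^{-1/d}$. The $2^j$ Cantor intervals of level $j$ are separated by gaps of at least $c_1b$. Their $p$-fold products are cubes $C_w$, indexed by words $w\in\{1,\dots,2^j\}^p$.

Choose smooth functions $0\le g_w\le1$ whose derivatives of order $i$ are $O(b^{-i})$. Let $g_w$ equal one within sup-norm distance $c_1b/5$ of $C_w$, and vanish beyond distance $2c_1b/5$. Their supports are disjoint. For signs $\tau_w=\pm1$, set

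$$m_\tau=c_2b^s\sum_w\tau_wg_w.$$

For small $c_2>0$, this function satisfies (A). Since $s\ge1$, we may also arrange that $|m_\tau|\le c_1b/5$.

Let $w_t$ be the index of the cube containing $(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$, and put

$$x_t=\varepsilon_t+c_2b^s\tau_{w_t}.$$

Then $X_t$ is within sup-norm distance $c_1b/5$ of $C_{w_t}$, so $m_\tau(X_t)=c_2b^s\tau_{w_t}$. Thus $\{x_t\}$ is a stationary ergodic solution of (1.2) with $\sigma\equiv1$.

Condition on the level-$j$ intervals containing $\varepsilon_{t-1},\dots,\varepsilon_{t-2p}$. This shows that $\rho$ is a finite mixture of translates of restrictions of $\nu^{\otimes p}$ to the cubes. Its pointwise dimension is therefore $d$ throughout its support.

The indices of the intervals containing the $\varepsilon_t$ are iid uniform. Hence $P(w_{n+1}=w_t)=2^{-jp}$ for every $t\le n$, whether or not the two words overlap. With probability at least $1/2$, the word $w_{n+1}$ differs from all of $w_{1-p},\dots,w_n$.

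Now draw the signs independently and uniformly. On this event, given the errors, $\tau_{w_{n+1}}$ is independent of the data. Any estimator then errs by at least $c_2b^s$ with conditional probability at least $1/2$. So for some fixed $\tau$, it errs by this amount with probability at least $1/4$.

*The bound $n^{-1/2}$.* Let $\nu'$ have density $1+\epsilon\operatorname{sign}(y)$ with respect to $\nu$, where $\epsilon=(n+p)^{-1/2}/2$. Sequences that are iid with law $\nu$ or $\nu'$ are autoregressions of the required kind. Their regression functions are the constants $0$ and $\epsilon\int|y|\,d\nu$.

The Kullback–Leibler divergence between the two samples is at most $(n+p)\epsilon^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Under one of the two models, any estimator therefore errs by at least $\frac\epsilon2\int|y|\,d\nu$ with probability at least $1/4$.

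Taking the larger of the two bounds proves the theorem. ∎
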